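# The depth of a simplex plus a polytope

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

How many hidden layers does a ReLU network need in order to compute a continuous piecewise linear (CPWL) function exactly? The support function $h_P(x)=\max_{y\in P}\langle x,y\rangle$ turns Minkowski sums into sums and convex hulls into maxima, so this can be asked as a question about polytopes [8, 13]. We use the terminology of Valerdi [11, 12].

**Definition 1.** *Let $\Delta(0)$ consist of the single points, and let $\Delta(m)$ consist of the finite Minkowski sums of polytopes $\operatorname{conv}\{A,B\}$ with $A,B\in\Delta(m-1)$. The depth $d(P)$ is the least $m$ with $P\in\Delta(m)$.*

A positively homogeneous function can be computed with $m$ hidden layers exactly when it equals $h_Q-h_P$ for some $P,Q\in\Delta(m)$ [8]. Since $\max\{0,x_1,\dots,x_n\}$ is the support function of an $n$-simplex $S$, the quantity to understand is $d(S+P)$.

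**Conjecture 2** (Hertrich et al. [8], as formulated in [12])**.** *If $d(P)<\lceil\log_2(n+1)\rceil$, then $d(S+P)=\lceil\log_2(n+1)\rceil$.*

The main theorem of [12] is the case where $P$ is a point, namely $d(S)=\lceil\log_2(n+1)\rceil$. Logarithmic lower bounds are also known under arithmetic restrictions on the weights [1, 6]. The conjecture itself is false [2]. In fact two hidden layers always suffice [5, 14], so a suitable summand $P$ brings the depth down to 2. We ask how large such a summand has to be.

**Definition 3.** *The size $\lambda(P)$ is the least $\lambda\ge0$ such that a translate of $\lambda S$ contains $P$.*

The strongest extensions of Valerdi's theorem that we know are the inapproximability results of Bakaev, Brunck and Yehudayoff [3] and of Bakaev and Yehudayoff [4]. Theorems 3 and 7 of [4] give

$$d(S+P)\ \ge\ \log_2\Big(1+\frac{n}{1+\lambda(P)}\Big).\tag{1}$$

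This bound is only a constant once $\lambda(P)$ reaches order $n$.

We show that the true threshold is $n^2$, and we determine the whole trade-off up to a constant factor. For $0\le s\le n^2/4$,

$$\min_{\lambda(P)\le s}d(S+P)=\Theta\Big(\log\frac{n^2}{1+s}\Big),$$

whether or not $P$ is required to satisfy the hypothesis of Conjecture 2 (Theorems 10 and 14). Thus, for fixed $\delta>0$, the conjecture holds up to a constant factor for every summand of size at most $n^{2-\delta}$, while it fails completely at size $O(n^2)$. For summands of bounded depth we also replace $\lambda(P)$ in (1), up to constants, by its square root (Theorem 11). For a point, that bound is exactly Valerdi's. Finally, we deduce that a ReLU network with arbitrary real weights and path norm at most $n^{2-\delta}$ needs $\Omega(\log n)$ layers to compute the maximum (Corollary 16).

The proof follows a polytope as its coordinates are minimized one after another. This is analogous to the shrinkage of Boolean formulas under random restrictions [7]. Making inputs very negative, and recording pairs of inputs in a graph, are ideas used in [9, 10] to bound the width of networks. The new ingredient is a weighted graph that grows during the restriction, and whose cost increases only by a constant factor per layer.

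## 2 Basic properties

Let $n\ge2$ and $N=n+1$. Depth is invariant under affine isomorphisms and does not increase on passing to a face [12, Propositions 6 and 7]. We may therefore take $S=\operatorname{conv}\{e_1,\dots,e_N\}\subset\mathbb R^N$ and consider only polytopes $Q$ on which the coordinate sum has a constant value $c(Q)$. Subpolytopes and Minkowski summands inherit this property. The *widths* of $Q$ are

$$w_i(Q)=\max_{y\in Q}y_i-\min_{y\in Q}y_i.$$

We write $t^+=\max\{t,0\}$.

Our first statement relates size, widths and depth. Part (b) restates the lower bound in [3, Theorem 5].

**Proposition 4.** *(a) The functions $\lambda$ and $w_i$ are additive under Minkowski sums and monotone under inclusion, and $\max_iw_i(Q)\le\lambda(Q)\le\sum_iw_i(Q)$.*

*(b) If $Q\in\Delta(m)$, then $\sum_iw_i(Q)\le2^m\lambda(Q)$.*

*Proof.* Put $p_i=\min_{y\in Q}y_i$. The smallest homothet of $S$ containing $Q$ is $\{y\ge p:\sum_iy_i=c(Q)\}$. Hence $\lambda(Q)=c(Q)-\sum_ip_i=\sum_i(y_i-p_i)$ for every $y\in Q$, which gives (a).

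For (b) we use induction, the case $m=0$ being trivial. By additivity we may assume $Q=\operatorname{conv}\{A,B\}$ with $A,B\in\Delta(m-1)$. Translate so that $p=0$. Then

$$\sum_i\max_{y\in A}y_i=\sum_iw_i(A)+\lambda(Q)-\lambda(A)\le2^{m-1}\lambda(Q).$$

Adding the same inequality for $B$ proves the claim. $\square$

We next describe the faces that we will follow. A *history* is a sequence $\sigma$ of at most $N-2$ distinct indices from $\{1,\dots,N\}$. Let $R(\sigma)$ be the set of remaining indices, and let $k(\sigma)=|R(\sigma)|$. The history is *terminal* if $k(\sigma)=2$. Otherwise it has extensions $\sigma\theta$ for $\theta\in R(\sigma)$. We often omit the argument $\sigma$.

Set $Q_\emptyset=Q$, and let $Q_{\sigma\theta}$ be the face of $Q_\sigma$ on which $y_\theta$ is smallest. The coordinates outside $R$ are constant on $Q_\sigma$. Moreover,

$$(A+B)_\sigma=A_\sigma+B_\sigma,\qquad S_\sigma=\operatorname{conv}\{e_i:i\in R\}.$$

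Induction on the length of $\sigma$ also shows that

$$A\subseteq Q\ \text{ and }\ A\cap Q_\sigma\ne\emptyset\quad\Longrightarrow\quad A_\sigma=A\cap Q_\sigma.\tag{2}$$

Give each history the weight $\mu(\sigma)=(k-2)!/(N-2)!$. The $N!/k!$ histories with $k$ remaining indices then have total weight $\binom N2/\binom k2$. For a function $F$ on histories, define

$$T(F)=\sum_{k(\sigma)=2}\mu(\sigma)F(\sigma),\qquad I(F)=\sum_{k(\sigma)\ge3}\frac{\mu(\sigma)}{k(\sigma)-2}F(\sigma),$$

and, at nonterminal histories,

$$\mathcal DF(\sigma)=\sum_{\theta\in R}F(\sigma\theta)-(k-2)F(\sigma).$$

These quantities satisfy a finite version of Dynkin's formula.

**Proposition 5.** *(a) $T(F)=F(\emptyset)+I(\mathcal DF)$.*

*(b) Let $U$ be a set of nonterminal histories that is closed under taking prefixes. Let $\partial U$ be the set of histories outside $U$ whose proper prefixes all lie in $U$. Then $\sum_{\tau\in\partial U}\mu(\tau)=1+2I(\mathbf 1_U)$. In particular, $1+2I(1)=\binom N2$.*

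*Proof.* Since $\mu(\sigma\theta)=\mu(\sigma)/(k-2)$, we have

$$\frac{\mu(\sigma)}{k-2}\,\mathcal DF(\sigma)=\sum_{\theta\in R}\mu(\sigma\theta)F(\sigma\theta)-\mu(\sigma)F(\sigma).$$

Summing over all nonterminal histories gives (a). Summing over $U$ with $F=1$, for which $\mathcal DF=2$, gives (b). $\square$

We will bound the widths of $Q_\sigma$ by the degrees of a weighted graph. For a graph $G$ with edge weights $G_{ij}\ge0$, let $|G|$ be its total weight and let $\deg_G(i)=\sum_jG_{ij}$. We write $G-i$ for the graph with vertex $i$ deleted.

**Definition 6.** *A growing graph $G$ assigns to each history $\sigma$ a complete graph on $R(\sigma)$ with nonnegative weights, such that $G_{ij}(\sigma\theta)\ge G_{ij}(\sigma)$ whenever $\theta\notin\{i,j\}$. Its deficits for a polytope $Q$ are*

$$\varepsilon_i(\sigma)=\big(w_i(Q_\sigma)-\deg_{G(\sigma)}(i)\big)^+,\qquad\varepsilon=\sum_{i\in R}\varepsilon_i.$$

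*The cost of $Q$ is $\nu(Q)=\inf_G\big(8\,T(|G|)+3\,I(\varepsilon)\big)$.*

A point has cost zero, and adding graphs shows that $\nu(A+B)\le\nu(A)+\nu(B)$. Each edge survives $k-2$ of the $k$ possible deletions, so every growing graph satisfies $\mathcal D|G|\ge0$.

This inequality alone would bound $I(|G|)$ only by about $T(|G|)\log N$. For the third largest degree, the logarithm disappears.

**Proposition 7.** *Let $G$ be a growing graph. At each nonterminal history choose a vertex $a$ of largest degree. Let $f$ be the largest degree of $G-a$, and let $g$ be the second largest edge weight of $G$, counted with multiplicity. Then the third largest degree of $G$ is at most $f+g$, and*

$$I(f)\le T(|G|),\qquad I(g)\le T(|G|).$$

*Proof.* Among three vertices of largest degree, two differ from $a$. One of these is joined to $a$ with weight at most $g$, so its degree is at most $f+g$.

Let $F$ be the largest degree. Then $F(\sigma a)\ge f(\sigma)$, and

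$$\sum_{\theta\ne a}F(\sigma\theta)\ge\sum_{\theta\ne a}\big(F(\sigma)-G_{a\theta}(\sigma)\big)=(k-2)F(\sigma).$$

Hence $\mathcal DF\ge f$.

Now let $F$ be the largest edge weight. A heaviest edge survives $k-2$ deletions, and a second heaviest edge survives at least one of the other two. Hence $\mathcal DF\ge g$.

In both cases $F(\emptyset)\ge0$, and $F=|G|$ at terminal histories. Proposition 5(a) finishes the proof. $\square$

## 3 Main results

The central step is to control the cost of a convex hull. The hull of $A$ and $B$ can be wider than $A+B$ only in a coordinate that separates $A$ from $B$. Minimizing such a coordinate removes one of the two polytopes for good, which limits how long the extra width can last.

**Lemma 8.** *If $Q=\operatorname{conv}\{A,B\}$, then $\nu(Q)\le30\,\nu(A+B)+84\,\lambda(Q)$.*

*Proof.* Fix a growing graph $G$, with deficits $\varepsilon$ for $A+B$. Write

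$$\alpha=T(|G|),\quad\beta=I(\varepsilon),\quad\kappa=8\alpha+3\beta,\quad\lambda=\lambda(Q),\quad v_i=w_i(A_\sigma)+w_i(B_\sigma).$$

Thus $v_i\le\deg_G(i)+\varepsilon_i$. We will enlarge $G$ to a growing graph that certifies $\nu(Q)\le30\kappa+84\lambda$.

Call $\sigma$ *live* if both $A$ and $B$ meet $Q_\sigma$, and *dead* otherwise. Extensions of a dead history are dead. Every vertex of $Q_\sigma$ lies in $A\cup B$. So, by (2), $Q_\sigma$ equals $A_\sigma$ or $B_\sigma$ at a dead history, and equals $\operatorname{conv}\{A_\sigma,B_\sigma\}$ at a live one.

At a live history, put

$$M_\sigma=\{y-y':y\in A_\sigma,\ y'\in B_\sigma\},\qquad u_i=w_i\big(\operatorname{conv}\{M_\sigma,\{0\}\}\big).$$

Let $X$ be the set of $i\in R$ such that the $i$th coordinate vanishes nowhere on $M_\sigma$. At a dead history, put $u=0$ and $X=\emptyset$. The following hold at every live history.

1. $w_i(Q_\sigma)\le u_i\le2\lambda$.
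2. $u_i=v_i$ for $i\notin X$.
3. $u_i\le\sum_{l\in R\setminus\{i\}}u_l$.
4. $u_i(\sigma\theta)\le u_i(\sigma)$, and $\sigma\theta$ is dead if $\theta\in X$.

For property 1, take two points of $A_\sigma\cup B_\sigma$ that realize $w_i(Q_\sigma)$. If they lie in the same polytope, then $w_i(Q_\sigma)\le v_i\le u_i$. Otherwise their difference lies in $M_\sigma$ up to sign. The upper bound holds because all coordinates on $M_\sigma$ lie in $[-\lambda,\lambda]$. Property 2 follows from $w_i(M_\sigma)=v_i$. Property 3 holds because $\sum_{l\in R}y_l=0$ on $M_\sigma$. Property 4 holds because, when $\sigma\theta$ is live, $M_{\sigma\theta}$ is a subset of $M_\sigma$ on which $y_\theta=0$.

*Step 1: the third largest width.* Let $Y$ be the third largest entry of $u$, which is zero at terminal histories. Let

$$J=\sum_{\theta\in X}|G-\theta|.$$

Consider the function $F$ that equals $|G|$ at dead histories and $0$ at live ones. At a dead history, $\mathcal DF\ge0=J$. At a live history, $\mathcal DF\ge J$ by property 4. Proposition 5(a) therefore gives $I(J)\le\alpha$.

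Take $f$ and $g$ from Proposition 7. At a live nonterminal history, property 2 yields the following bounds.

- If $X=\emptyset$, then $Y\le f+g+\varepsilon$.
- If $X=\{i\}$, then two indices $l\notin X$ have $v_l\ge Y$. One of them has $G_{il}\le g$, so $Y\le g+J+\varepsilon$.
- If $|X|=2$, then some $l\notin X$ has $v_l\ge Y$. Each edge at $l$ avoids an element of $X$, so $Y\le J+\varepsilon$.

Hence $(3-|X|)^+\,Y\le3f+3g+2J+3\varepsilon$ at every nonterminal history, and

$$I\big((3-|X|)^+\,Y\big)\le\kappa.$$

Property 4 gives $\mathcal DY\le(2-|X|)Y$. Since $T(Y)=0$, Proposition 5(a) shows that

$$I\big((|X|-2)Y\big)\le Y(\emptyset)\le2\lambda.$$

Every integer $j\ge0$ satisfies $1\le(j-2)+(3-j)^+$ and $j\le3(j-2)+2(3-j)^+$. Combining the last two displays accordingly, we obtain

$$I(Y)\le2\lambda+\kappa,\qquad I(|X|\,Y)\le6\lambda+2\kappa.\tag{3}$$

*Step 2: new edges.* For $0\le t<2\lambda$, the set $U_t=\{\sigma:Y(\sigma)>t\}$ consists of nonterminal histories and is closed under prefixes. At each $\tau\in\partial U_t$, at most two indices satisfy $u_i(\tau)>t$. If there are exactly two, join them by an edge of weight 1 at $\tau$, and keep this edge at all extensions of $\tau$ in which both indices remain. With all other weights zero, this defines a growing graph $G^t$.

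An edge created at $\tau$ is present at $(k(\tau)-2)!$ terminal histories, so it contributes $\mu(\tau)$ to $T(|G^t|)$. By Proposition 5(b), $T(|G^t|)\le1+2I(\mathbf 1_{U_t})$. The graphs $G^t$ are piecewise constant in $t$. Setting $G^*=\int_0^{2\lambda}G^t\,dt$ and using (3), we get

$$T(|G^*|)\le2\lambda+2I(Y)\le6\lambda+2\kappa.\tag{4}$$

At a live nonterminal history $\sigma$, let $a,b\in R$ index the two largest entries $u_a\ge u_b$. If $Y\le t<u_b$, then $\sigma$ has a prefix $\tau\in\partial U_t$, possibly $\sigma$ itself. By property 4, the edge created at $\tau$ is $ab$. Therefore

$$u_b\le G^*_{ab}+Y.\tag{5}$$

*Step 3: the new deficits.* Let $\varepsilon'$ denote the deficits of $G+G^*$ for $Q$. At a dead history $w_i(Q_\sigma)\le v_i$, so $\varepsilon'\le\varepsilon$.

Consider a live nonterminal history. Properties 1 and 2 give $\varepsilon'_l\le\varepsilon_l$ for $l\notin X$. For $l\in X\setminus\{a\}$ we have $\varepsilon'_l\le Y$, using (5) when $l=b$. If $a\in X$, then property 3 and (5) give

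$$u_a\le G^*_{ab}+|X|\,Y+\sum_{l\ne a}\deg_G(l)+\varepsilon=G^*_{ab}+|X|\,Y+\deg_G(a)+2|G-a|+\varepsilon,$$

so $\varepsilon'_a\le|X|\,Y+2J+\varepsilon$. In all cases,

$$\varepsilon'\le2\varepsilon+2J+2|X|\,Y.$$

By (3), $I(\varepsilon')\le2\beta+2\alpha+12\lambda+4\kappa$. Together with (4), this gives

$$\nu(Q)\le8(\alpha+6\lambda+2\kappa)+3(2\alpha+2\beta+12\lambda+4\kappa)\le30\kappa+84\lambda.$$

Taking the infimum over $G$ completes the proof. $\square$

Iterating the lemma bounds the cost in terms of depth and size, independently of the dimension.

**Corollary 9.** *If $Q\in\Delta(m)$, then $\nu(Q)\le\frac32(60^m-1)\lambda(Q)$.*

*Proof.* The case $m=0$ is trivial. Cost is subadditive and size is additive, so for the induction step we may assume $Q=\operatorname{conv}\{A,B\}$ with $A,B\in\Delta(m-1)$. Since $\lambda(A),\lambda(B)\le\lambda(Q)$, Lemma 8 gives

$$\nu(Q)\le\big(90(60^{m-1}-1)+84\big)\lambda(Q)\le\tfrac32(60^m-1)\lambda(Q).\qquad\square$$

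On the other hand, any polytope with $S$ as a summand has at least quadratic cost. This gives our main lower bound.

**Theorem 10.** *For an $n$-simplex $S$ and every polytope $P$,*

$$d(S+P)\ \ge\ \log_{60}\frac{\binom{n+1}{2}}{1+\lambda(P)}.$$

*Proof.* Let $m=d(S+P)$, and let $G$ be a growing graph with deficits $\varepsilon$ for $S+P$. For $i\in R$ we have $w_i(S_\sigma+P_\sigma)\ge1$. By Proposition 7, $1\le f+g+\varepsilon$ at every nonterminal history, and so $I(1)\le2T(|G|)+I(\varepsilon)$. Hence $3I(1)\le\nu(S+P)$. Proposition 5(b) and Corollary 9 now yield

$$\binom N2=1+2I(1)\le1+(60^m-1)(1+\lambda(P))\le60^m(1+\lambda(P)).\qquad\square$$

Applying Corollary 9 to $P$ instead keeps the base 2 of Valerdi's theorem, which is the case $\lambda(P)=0$ below.

**Theorem 11.** *For an $n$-simplex $S$ and every polytope $P$,*

$$d(S+P)\ \ge\ \left\lceil\log_2\frac{n+1}{1+4\cdot8^{d(P)}\sqrt{\lambda(P)}}\right\rceil.$$

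*Proof.* Put $K=2^{d(S+P)}$ and $L=N/K$. We must show that $L\le1+4\cdot8^{d(P)}\sqrt{\lambda(P)}$, so we may assume $L>1$. Proposition 4(b), applied to the face $S_\sigma+P_\sigma$, gives

$$k(\sigma)\le K\big(1+\lambda(P_\sigma)\big).\tag{6}$$

If $L\le4$, the empty history gives $\lambda(P)\ge L-1\ge(L-1)^2/3$, which suffices.

Suppose $L>4$, and let $G$ be a growing graph with deficits $\varepsilon$ for $P$. For $2K<k\le4K$, inequality (6) and Proposition 4(a) imply

$$1\le\lambda(P_\sigma)\le2|G|+\varepsilon.\tag{7}$$

For each such $k$, the histories with $k$ remaining indices have total weight $\binom N2/\binom k2\ge L^2/16$. The sum of $\mu|G|$ over them is at most $T(|G|)$, because $\mathcal D|G|\ge0$. Let $H=\sum_{k=2K+1}^{4K}\frac1{k-2}\ge\frac12$. Multiplying (7) by $\mu/(k-2)$ and summing, we obtain

$$HL^2/16\le2H\,T(|G|)+I(\varepsilon).$$

Thus $L^2/16\le2T(|G|)+2I(\varepsilon)$ for every $G$. By Corollary 9,

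$$L^2/16\le\tfrac23\nu(P)\le64^{d(P)}\lambda(P).\qquad\square$$

We turn to upper bounds. When the depth of $P$ is unrestricted, it is enough to add up faces of the simplex.

**Proposition 12.** *For $2\le K\le N$ there is a polytope $P$ with $1+\lambda(P)=\binom N2/\binom K2$ such that $S+P$ is a sum of simplices with $K$ vertices. In particular, $d(S+P)\le\lceil\log_2K\rceil$.*

*Proof.* Let $Q$ be the sum of all faces of $S$ with $K$ vertices, divided by $\binom{N-2}{K-2}$. Its size is $\binom NK/\binom{N-2}{K-2}=\binom N2/\binom K2$. Writing $x_{(1)}\ge\dots\ge x_{(N)}$ for the sorted coordinates of $x$, we have

$$\binom{N-2}{K-2}\big(h_Q(x)-h_S(x)\big)=\binom{N-2}{K-1}x_{(1)}+\sum_{r=2}^N\binom{N-r}{K-1}x_{(r)}.$$

The coefficients are nonincreasing. So the right side is the support function of the convex hull of all permutations of the coefficient vector, and $Q=S+P$ for a polytope $P$. $\square$

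To meet the hypothesis of Conjecture 2 as well, we use [5, Theorem 1]: every CPWL function is computed by a ReLU network with two hidden layers. We need it only for two fixed functions, through the following consequence.

**Lemma 13.** *Let $\varphi$ be a positively homogeneous CPWL function of the differences $z_i-z_1$. Then $\varphi+h_Z=h_Q$ for some zonotope $Z$ and some $Q\in\Delta(2)$, both with coordinate sum zero.*

*Proof.* Take a network with two hidden layers for $\varphi$, with the differences as inputs. Its biases can be removed, since $\varphi(z)=\lim_{t\to\infty}\varphi(tz)/t$. Then $\varphi$ is a sum of terms $\pm\psi_\eta^+$, where

$$\psi_\eta=l_0+\sum_{i=1}^j\eta_i|l_i|,\qquad\eta\in\{\pm1\}^j,$$

and the $l_i$ are linear forms in the differences, depending on the term. The required property is preserved under sums and under subtracting the support function of a zonotope.

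Write $\psi_\eta=h_A-h_B$ with zonotopes $A$ and $B$. Then $\psi_\eta^++h_B=h_{\operatorname{conv}\{A,B\}}$, so $\psi_\eta^+$ has the property. Furthermore,

$$\sum_\eta\psi_\eta^+=\sum_\eta\Big(l_0+\sum_i\eta_il_i\Big)^+$$

is the support function of a zonotope. Subtracting it from $\sum_{\eta'\ne\eta}\psi_{\eta'}^+$ shows that $-\psi_\eta^+$ has the property too. $\square$

**Theorem 14.** *Let $s\ge0$ and $\rho=\max\{2,\binom{n+1}2/(1+s)\}$. Let $m(n,s)$ be the minimum of $d(S+P)$ over all $P$ with $\lambda(P)\le s$ and $d(P)<\lceil\log_2(n+1)\rceil$. Then*

$$\tfrac16\log_2\rho\ \le\ m(n,s)\ \le\ \tfrac12\log_2\rho+C$$

*for an absolute constant $C$. The same bounds hold without the condition on $d(P)$.*

*Proof.* The lower bound follows from Theorem 10 and $d(S+P)\ge1$.

For the upper bound, put $\ell=\lceil\log_2N\rceil$. We will construct, for each integer $3\le r\le\ell$, a polytope $P$ with

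$$d(P)\le\ell-1,\qquad d(S+P)\le\ell-r+1,\qquad\lambda(P)\le C_04^r,\tag{8}$$

where $C_0\ge1$ is absolute. Choosing the largest such $r$ with $C_04^r\le s$ then proves the bound. If there is none, then $\ell<3$ or $s<64C_0$, and we take $P$ to be a point.

Let $p=2^r$, and partition $\{1,\dots,p\}$ into blocks of eight. For a block $E$ and $z\in\mathbb R^p$, define

$$\varphi_E(z)=\max_{i\in E}z_i+\sum_{j\notin E}\Big(z_j-\max_{i\in E}z_i\Big)^+.$$

Then $\varphi_E(z)\ge\max_iz_i$, with equality when $E$ contains a largest coordinate.

Apply Lemma 13 to $z_1-\max\{z_1,\dots,z_8\}$ and to $-(z_9-\max\{z_1,\dots,z_8\})^+$. Let $Z$ be the sum of one copy of the appropriate zonotope for each term of each $\varphi_E$. There are at most $p^2$ terms, so $\lambda(Z)\le C_0p^2$, with size measured against the standard simplex $S'\subset\mathbb R^p$. Each $h_Z-\varphi_E$ is the support function of a polytope of depth at most 2. The convex hull $P'$ of these $2^{r-3}$ polytopes has depth at most $r-1$, and

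$$h_{P'}=h_Z-\min_E\varphi_E=h_Z-h_{S'}.$$

Hence $S'+P'=Z$. Translate $P'$ and $Z$ so that all coordinate minima of $P'$ are zero. Both then lie in $\mathbb R^p_{\ge0}$, and $c(P')=\lambda(P')\le C_04^r$.

Cover $\{1,\dots,N\}$ by nonempty sets $V_1,\dots,V_p$, each with at most $2^{\ell-r}$ elements. For a polytope $Q\subset\mathbb R^p_{\ge0}$, the function

$$x\mapsto h_Q\Big(\max_{i\in V_1}x_i,\dots,\max_{i\in V_p}x_i\Big)$$

is the support function of a polytope $\widehat Q\subset\mathbb R^N_{\ge0}$ with $c(\widehat Q)=c(Q)$. This operation commutes with sums and convex hulls, and it sends points into $\Delta(\ell-r)$. Since coordinate minima are additive, the summands in any decomposition of $Q$ can be translated into the orthant without changing their sum. Induction on depth therefore gives $d(\widehat Q)\le d(Q)+\ell-r$.

Take $P=\widehat{P'}$. Then $S+P=\widehat Z$ and $\lambda(P)\le c(P)=c(P')$, which proves (8). $\square$

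The two leading constants approach each other when a single layer may take larger convex hulls, as in maxout networks. For $q\ge2$, let $d_q$ be the depth obtained by allowing hulls of $q$ polytopes in Definition 1.

**Corollary 15.** *With $\rho$ as in Theorem 14,*

$$\frac{\log\rho}{\log(30q^2)}\ \le\ \min_{\lambda(P)\le s}d_q(S+P)\ \le\ \frac{\log\rho}{\log(q^2)}+2.$$

*Proof.* Let $Q=\operatorname{conv}\{A_1,\dots,A_q\}$ and $Q^{ab}=\operatorname{conv}\{A_a,A_b\}$. Each width of $Q_\sigma$ is realized by two vertices, which lie in some $Q^{ab}$. By (2), $w_i(Q_\sigma)\le\sum_{a<b}w_i(Q^{ab}_\sigma)$, so $\nu(Q)\le\sum_{a<b}\nu(Q^{ab})$. The proofs of Corollary 9 and Theorem 10 now apply with $60\binom q2\le30q^2$ in place of 60.

For the upper bound, put $m=\lceil\log_q(2\sqrt\rho)\rceil$ and use Proposition 12 with $K=\min\{N,q^m\}$, noting that $\binom K2\ge K^2/4$. $\square$

Finally, we return to ReLU networks, allowing real weights, biases and skip connections. The *path norm* of a network is the sum, over all paths from an input to the output, of the product of the absolute weights along the path.

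**Corollary 16.** *A ReLU network with $m$ hidden layers that computes $\max\{0,x_1,\dots,x_n\}$ on $\mathbb R^n$ has path norm at least $n^2/(4\cdot60^m)$, whatever its width.*

*Proof.* Remove the biases as in Lemma 13. For a given unit, let $\pi_i$ be the sum of the absolute weight products over the paths from input $i$ to that unit. We claim that the unit computes $h_A-h_B$, where $A,B\subseteq\prod_i[-\pi_i,\pi_i]$ have depth at most the number of ReLU layers used so far.

For an input, take $(A,B)=(\{e_i\},\{0\})$. For a linear combination, take Minkowski combinations with the absolute weights, exchanging $A$ and $B$ for each negative weight. For a ReLU, replace $(A,B)$ by $(\operatorname{conv}\{A,B\},B)$. Each step preserves the claim.

At the output, $A=S+B$ with $S=\operatorname{conv}\{0,e_1,\dots,e_n\}$. The box has size $2\sum_i\pi_i$ with respect to this simplex, so $1+\lambda(B)=\lambda(A)\le2\sum_i\pi_i$. Now apply Theorem 10. $\square$

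## 4 Concluding remarks

The usual tournament for the maximum, built from $\max\{a,b\}=a+(b-a)^+$, has path norm $O(n^{\log_23})$. By Corollary 16, its logarithmic depth is optimal up to a constant factor among all networks of path norm $O(n^{2-\delta})$, for any fixed $0<\delta\le2-\log_23$. The same reduction gives only a constant bound from (1), since every network for the maximum has path norm at least $n$. We do not know whether path norm $O(n^2)$ is attainable at constant depth. In our construction for Theorem 14, the summand $P$ may still have logarithmic depth.

We have not determined the leading constant in Theorem 14. For sizes below about $n^{4/5}$, bound (1) has a better constant than Theorem 10. Proposition 12 suggests an exact form of the trade-off: does

$$\binom{2^{d(S+P)}}{2}\big(1+\lambda(P)\big)\ \ge\ \binom{n+1}2$$

hold for every $P$? Theorem 11 proves this up to a constant factor when $d(P)$ is bounded.
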